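\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathbb D}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\OSF}{\Psi_{\mathrm{OSF}}}

\begin{document}

\title{Distill First, Then Train:\\ Which Filter Dictionaries Give Stable Rollouts?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Does it matter whether spectral filters are distilled into a linear dynamical system (LDS) before or after training? Both orders lead to a convex problem, but we show that they behave very differently once the predictor is fed its own outputs. For every finite dictionary of causal filters and every output dimension $d\ge2$, we compute the worst-case closed-loop growth rate of the least-squares predictor. The rate is infinite unless the dictionary is the entire state of an LDS, up to a change of the delay operator, and in that case it is given by a convex-hull formula. This is a converse to the stability theorems of Fej\'er and Whittle. The Hankel spectral filters are in the first class: two outputs of a norm-preserving linear system can produce arbitrarily small one-step error together with arbitrarily fast divergence, and no distillation applied after training prevents this. With one output the classification fails, but spectral filters are still unstable, even on noise that is asymptotically white. Training on the recurrent states directly removes the problem.
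\end{abstract}

\section{Introduction}

A common way to learn a dynamical system is to pass its observations through a fixed dictionary of filters and regress the next observation on the result. Observation Spectral Filtering (OSF) \cite{osf} does this with eigenvectors of a Hankel matrix. Galanti, Shah, Fortgang and Hazan \cite{source} then replace each filter by a combination of recurrent states, and show that the resulting LDS predicts one step ahead almost as well as OSF. They leave open what happens in a rollout, where predictions are fed back as observations.

The recurrent states in their pipeline do not depend on the data. One could therefore distill first and regress on the states. The two dictionaries approximate the same geometric responses, and both regressions are convex. To compare them we ask:
\emph{for which dictionaries does minimizing the one-step error always produce a stable rollout?}

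We answer this completely when there are at least two outputs. Among dictionaries of finite-state filters that include the last observation, the stable ones are exactly the full states of an LDS. Every other such dictionary can diverge at an arbitrarily fast rate, however close it is to a stable one.

The proof converts stability into algebra. By convex duality, an unstable predictor is optimal for some signal unless a certificate rules it out. With two outputs, a certificate has to satisfy an exact identity between ratios of filters. These identities force the dictionary to be a geometric progression of transfer functions, and such a progression is a state recursion.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{The worst-case growth rate of every dictionary.} Theorem~\ref{thm:main} gives the exact rate for all $d\ge2$ and all absolutely summable causal filters. In particular, it lists all dictionaries for which least squares is always stable.

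\item \textbf{Training and distillation do not commute.} The OSF dictionary has infinite rate, and this persists under every data-independent replacement of its filters after training (Theorem~\ref{thm:repair} and Corollary~\ref{cor:osf}). Distilling first gives rate one.

\item \textbf{A sharp threshold at two outputs.} With one output, all small perturbations of the autoregressive dictionary remain stable (Proposition~\ref{prop:scalar}). A second output can thus move the rate from $1$ to $\infty$.

\item \textbf{Quantitative instability with one output.} With $k\gtrsim\log^2L$ spectral filters of length $L$, a scalar signal can produce a growth factor of $\exp(\Omega(k/\log L))$ per step. Instability also occurs for a spectral density within $O(1/\log L)$ of white noise (Theorem~\ref{thm:one}).
\end{itemize}

\subsection{Related Work}

\paragraph{Stability of linear prediction.}
Fej\'er \cite{fejer} showed that the zeros of extremal polynomials lie in the convex hull of the underlying set. On the unit circle this gives the stability of autoregression on consecutive lags, and Whittle \cite{whittle} proved the multivariate version. The scalar result extends to orthogonal rational functions \cite{orf}. The closest earlier work is by den Brinker, Voitishchuk and van Eijndhoven \cite{brinker}, who study prediction from general recursive filter banks and prove stability for a particular class. These results give sufficient conditions, and our upper bound uses Fej\'er's argument. It is also known that least squares can return unstable models when lags are omitted or exogenous inputs are present; see \cite{ss} for the latter. To our knowledge, neither a characterization of the stable dictionaries nor the threshold at two outputs was known.

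\paragraph{Spectral filtering.}
The Hankel filters were introduced in \cite{hsz}, applied to past observations of nonlinear systems in \cite{osf}, and converted to recurrences by SpectraLDS \cite{slds}. The prediction guarantees in \cite{osf,source} concern teacher-forced error, and our results do not contradict them.

\paragraph{Rational dictionaries.}
Liu et al.\ \cite{liu} view diagonal state-space models as rational dictionaries and orthonormalize them to improve conditioning. The property we study depends only on the span of the dictionary.

\paragraph{Algebraic tools.}
The step in our proof that extracts a geometric progression is a standard argument from the additive combinatorics of field extensions \cite{bsz}.

\section{Background}
\label{sec:background}

We work without control inputs. The negative results apply to controlled systems by setting the input to zero. Write $\D$ for the open unit disk and $\T$ for the unit circle.

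\subsection{Dictionaries and least squares}

A \emph{filter} is a series $\psi(z)=\sum_{\ell\ge1}\phi(\ell)z^\ell$ with real, absolutely summable coefficients. It acts by $(\psi y)_t=\sum_\ell\phi(\ell)y_{t-\ell}$. A \emph{dictionary} $\Psi$ is the real span of $K\ge1$ linearly independent filters $\psi_1,\dots,\psi_K$, and $\Psi_\C$ is their complex span. Readouts $N_j\in\R^{d\times d}$ define a predictor and its \emph{error filter}:
\[
\hat y_t=\sum_{j=1}^KN_j(\psi_jy)_t,\qquad E(z)=I-\sum_{j=1}^KN_j\psi_j(z).
\]

A \emph{signal} is a second-order stationary process in $\R^d$. We also allow finite sums of sinusoids, with $\mathbb E$ read as a time average. The spectral measure $\Sigma$ is defined by
$\mathbb E\,y_{t-i}y_{t-j}^\top=\int_\T z^i\bar z^j\,d\Sigma(z)$.
Every finite positive semidefinite matrix measure with $d\Sigma(\bar z)=\overline{d\Sigma(z)}$ arises from a signal.

The signal is \emph{nondegenerate} if $\int\chi\,d\Sigma\,\chi^*>0$ for every nonzero row vector $\chi\in\Psi^d$. In that case $\mathbb E\|y_t-\hat y_t\|^2$ has a unique minimizer. The $i$th row of its error filter $E_\Sigma$ is the unique $q\in e_i^\top+\Psi^d$ that satisfies the normal equations
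\begin{equation}
\int_\T q\,d\Sigma\,\chi^*=0\qquad\text{for all }\chi\in\Psi^d.
\label{eq:normal}
\end{equation}
Both nondegeneracy and \eqref{eq:normal} extend to $\chi\in\Psi_\C^d$.

\subsection{Rollouts}

A rollout started at $t_0$ keeps the true observations before $t_0$ and sets $y_t=\hat y_t$ from then on. If $E(a)v=0$ with $a\in\D$, then $a^{-t}v$ is a growing solution of this recursion. Define
\[
\rho(E)=\sup\big(\{1\}\cup\{1/|a|:a\in\D,\ \det E(a)=0\}\big),
\qquad
\rho_d(\Psi)=\sup_\Sigma\rho(E_\Sigma),
\]
where $\Sigma$ ranges over nondegenerate signals in $\R^d$. We call $\Psi$ \emph{stable} if $\rho_d(\Psi)=1$, meaning that least squares never creates an exponentially growing mode.

\subsection{Spectral filters and their distillation}

As in \cite{source}, put $\mu_L(\alpha)=(1,\alpha,\dots,\alpha^{L-1})$ and $Z_L=\int_0^1\mu_L(\alpha)\mu_L(\alpha)^\top d\alpha$. For even $k\ge2$, let $\phi_1^+,\dots,\phi^+_{k/2}$ be the top eigenvectors of $Z_L$, and let $\phi_j^-$ be $\phi_j^+$ with alternating signs. We identify a vector $g\in\R^L$ with the filter $g(z)=\sum_{t=1}^Lg_tz^t$. With autoregressive order $n\ge0$, the OSF dictionary is
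\[
\OSF=\spn\{z,\dots,z^n,\ \phi_1^\pm,\dots,\phi_{k/2}^\pm\}.
\]
SpectraLDS supplies poles $\alpha_1,\dots,\alpha_h$ and a mixing matrix $F\in\R^{k\times h}$. The pipeline of \cite{source} keeps the trained readouts and replaces the $j$th spectral filter by $\sum_iF(j,i)\,z/(1-\alpha_iz)$.

\subsection{LDS dictionaries}

Consider a controllable recursion $\xi_{t+1}=A_0\xi_t+b_0y_t$ on $\R^K$ whose characteristic polynomial $r$ has all its roots in $\D$. The coordinates of the state span the \emph{LDS dictionary}
\begin{equation}
\Psi=\left\{\frac{p(w)}{r(w)}:p\text{ a real polynomial},\ \deg p<K\right\},\qquad w=\frac1z.
\label{eq:warp}
\end{equation}
For example, $r(w)=w^K$ gives autoregression of order $K$.

We call a dictionary a \emph{warped LDS dictionary} if it has the form \eqref{eq:warp} for some monic real $r$ of degree $K$ and some nonconstant meromorphic function $w$ on $\D$ that is real on the real axis. This is the same recursion with the delay $z$ replaced by $1/w$. Such a $w$ has a pole at $0$ and extends continuously to a map $\overline\D\to\C\cup\{\infty\}$ (Appendix~\ref{app:main}). Let $\mathcal H_w$ be the convex hull of its finite values on $\T$.

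\section{Stable Dictionaries}
\label{sec:main}

\begin{theorem}[Worst-case growth rate]
\label{thm:main}
Let $\Psi$ be a dictionary and let $d\ge2$.
\begin{enumerate}
\item If $\Psi$ is a warped LDS dictionary, then
\[
\rho_d(\Psi)=\sup\big(\{1\}\cup\{1/|a|:a\in\D,\ w(a)\in\mathcal H_w\}\big).
\]
\item Otherwise $\rho_d(\Psi)=\infty$.
\end{enumerate}
In particular, $\Psi$ is stable if and only if it is a warped LDS dictionary with $w(\D)\cap\mathcal H_w=\emptyset$.
\end{theorem}

For $w=1/z$ the hull is the closed unit disk, so LDS dictionaries are stable. Warping is needed in the statement. For $0<|\beta|<1$, the function $w=1/z+\beta z$ maps $\D$ onto the exterior of an ellipse, so the first $K$ powers of $z/(1+\beta z^2)$ also span a stable dictionary.

Part 2 follows from a stronger result, in which the deployed filters may differ from the training filters.

\begin{theorem}[No repair after training]
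\label{thm:repair}
Suppose that $\Psi$, with basis $\psi_1,\dots,\psi_K$, is not a warped LDS dictionary. Let $\tilde\psi_1,\dots,\tilde\psi_K$ be arbitrary filters. Let $\lambda$ be real, with $|\lambda|>1$ and $\tilde\psi_j(1/\lambda)\ne0$ for some $j$, and let $\varepsilon>0$. Then there are an observable system
\[
x_{t+1}=Ux_t,\qquad y_t=Cx_t\in\R^2,\qquad U\text{ orthogonal},
\]
and an initial state for which the following hold.
\begin{enumerate}
\item The least-squares readouts $N_j$ on $\Psi$ are unique, and $\mathbb E\|y_t-\hat y_t\|^2\le\varepsilon\,\mathbb E\|y_t\|^2$.
\item The deployed error filter $\tilde E=I-\sum_jN_j\tilde\psi_j$ satisfies $\det\tilde E(1/\lambda)=0$.
\item For a set of starting times of positive lower density, the error $\Delta_s$ of the deployed rollout after $s$ steps satisfies $\limsup_s\|\Delta_s\|^{1/s}\ge|\lambda|$.
\end{enumerate}
\end{theorem}

Unless all the $\tilde\psi_j$ are zero, the condition on $\lambda$ holds for all sufficiently large $|\lambda|$. The theorem covers SpectraLDS at any accuracy. It also covers shrinking the readouts by a fixed factor, $\tilde\psi_j=\kappa\psi_j$, and damping the filters, $\tilde\psi_j(z)=\psi_j(\kappa z)$, for $0<\kappa<1$. After rescaling, the system is bounded and has $1$-Lipschitz dynamics and observations.

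The instability is robust. The readouts depend continuously on the covariances, so by Hurwitz's theorem a mode near $\lambda$ survives small observation noise. It also appears under ridge regression with a fixed penalty on every sufficiently long sample. If the readouts are constrained, as in OSF, the conclusion holds when the constraint set contains the minimizer.

\begin{corollary}
\label{cor:osf}
Let $d\ge2$.
\begin{enumerate}
\item Suppose that $\Psi$ consists of rational functions and contains $z$. Then $\rho_d(\Psi)=1$ if $\Psi$ is an LDS dictionary, and $\rho_d(\Psi)=\infty$ otherwise.
\item If $n+k<L$, then $\OSF$ is not a warped LDS dictionary. Hence $\rho_d(\OSF)=\infty$, and Theorem~\ref{thm:repair} applies to it.
\end{enumerate}
\end{corollary}

This suggests reversing the pipeline, as in Algorithm~\ref{alg}. The readout then has $(n+h)d^2$ entries instead of $(n+k)d^2$. In the regime $h\le4k$ of \cite{source}, this is at most four times as many.

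\begin{algorithm}[ht]
\caption{Distill, Then Train}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Observations $y_{1:T}$, order $n$, penalty $\gamma>0$
\STATE \textbf{Poles.} Take distinct nonzero poles $\alpha_1,\dots,\alpha_h\in(-1,1)$, for instance from SpectraLDS. Discard $F$.
\STATE \textbf{State.} Let $(A_0,b_0)$ consist of the $h$ scalar recurrences and a shift register of length $n$. Put $A=A_0\otimes I_d$ and $B=b_0\otimes I_d$. Run $\xi_{t+1}=A\xi_t+By_t$ from $\xi_1=0$.
\STATE \textbf{Regression.} Let $\Gamma\succ0$ solve $\Gamma=A\Gamma A^\top+BB^\top$. Set
\[
G_t=\gamma\Gamma+\sum_{s\le t}\xi_s\xi_s^\top,\qquad N^{(t)}=\Big(\sum_{s\le t}y_s\xi_s^\top\Big)G_t^{-1}.
\]
\STATE \textbf{Output.} Predict $\hat y_{t+1}=N^{(t)}\xi_{t+1}$. Roll out with $A+BN^{(t)}$.
\end{algorithmic}
\end{algorithm}

The readout $N^{(T)}$ minimizes the training loss plus $\gamma$ times the squared $\ell_2$ norm of the impulse response. Every distilled predictor with the same poles and a fixed readout is among its competitors. Theorem~\ref{thm:main} gives stability for the population minimizer. A Lyapunov identity and the log-determinant potential of \cite{hak} give a counterpart for arbitrary data.

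\begin{proposition}[Arbitrary sequences]
\label{prop:online}
Suppose that $\|y_t\|\le R$ for all $t$. Let $\rho_t$ be the larger of $1$ and the spectral radius of $A+BN^{(t)}$. Then, for every choice of poles,
\[
\sum_{t=1}^T\log\rho_t\le\frac{(n+h)d}{2}\log\Big(1+\frac{T^2R^2}{\gamma}\Big).
\]
\end{proposition}

The proofs for this section are in Appendices~\ref{app:repair}--\ref{app:online}.

\section{One output: flexibility and instability}
\label{sec:one}

The hypothesis $d\ge2$ in Theorem~\ref{thm:main} cannot be removed.

\begin{proposition}
\label{prop:scalar}
Fix $K<L$. If $\psi_1,\dots,\psi_K\in\R^L$ are sufficiently close to $z,\dots,z^K$, then their span has $\rho_1=1$.
\end{proposition}

For small $\beta\ne0$, the dictionary $\spn\{z,z^2+\beta z^3\}$ therefore has $\rho_1=1$, while $\rho_2=\infty$ by Corollary~\ref{cor:osf}. The signals in Theorem~\ref{thm:repair} may also be badly conditioned. One might thus hope that spectral filters are stable for scalar data, or at least for well-conditioned scalar data. The next theorem shows that they are not, with a number of filters of the order used in \cite{source}.

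\begin{theorem}[Spectral filters with one output]
\label{thm:one}
There are absolute constants $c_0,C_0,L_0>0$ such that the following holds for $\OSF$ whenever $L\ge L_0$, $k\ge C_0\log^2L$ and $n+k\le L^{1/10}$.
\begin{enumerate}
\item For every $\eta\in(0,1/2]$ there is a scalar Gaussian process with spectral density in $[1-\eta,1+\eta]$ for which
\[
\rho(E_\Sigma)^L\ge\frac{\eta\log L}{20}.
\]
\item There is a nondegenerate scalar output of an orthogonal linear system for which
\[
\rho(E_\Sigma)\ge\exp\!\Big(\frac{c_0k}{\log L}\Big).
\]
\end{enumerate}
\end{theorem}

In part 1, the choice $\eta=40/\log L$ gives a mode that at least doubles every $L$ steps. The bound in part 2 has the form of the reciprocal of the filters' approximation error, so it increases as the filters become more accurate. Both parts use the fact that the filters reproduce long memory and then stop abruptly at lag $L$. The theorem is asymptotic, and our $L_0$ is very large. The proofs are in Appendices~\ref{app:scalar} and~\ref{app:one}.

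\section{Conclusion}

With two or more outputs, the stability of least squares is an exact algebraic property of the dictionary. The state of an LDS has it. The spectral filters do not, and replacing them after training does not supply it. Training on the recurrent states keeps the problem convex and the deployed recurrence unchanged.

Our results are worst-case, and we have not measured how often the instability occurs on benchmark data. Stability also does not by itself make a rollout accurate. Two problems remain open: to characterize the stable dictionaries for one output, and to treat structured readouts such as the tensor-dot factorization used in \cite{source}.

\begin{thebibliography}{99}
\bibitem{bsz} C. Bachoc, O. Serra and G. Z\'emor. An analogue of Vosper's theorem for extension fields. \emph{Math. Proc. Cambridge Philos. Soc.} 163, 2017.
\bibitem{bt} B. Beckermann and A. Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.} 38, 2017.
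\bibitem{brinker} A. C. den Brinker, V. Voitishchuk and S. J. L. van Eijndhoven. IIR-based pure linear prediction. \emph{IEEE Trans. Speech Audio Process.} 12, 2004.
\bibitem{orf} A. Bultheel, P. Gonz\'alez-Vera, E. Hendriksen and O. Nj\aa stad. \emph{Orthogonal Rational Functions}. Cambridge University Press, 1999.
\bibitem{osf} E. Dogariu, A. Brahmbhatt and E. Hazan. Universal learning of nonlinear dynamics. arXiv:2508.11990.
\bibitem{fejer} L. Fej\'er. \"Uber die Lage der Nullstellen von Polynomen, die aus Minimumforderungen gewisser Art entspringen. \emph{Math. Ann.} 85, 1922.
\bibitem{source} L. Galanti, D. Shah, S. Fortgang and E. Hazan. Spectral distillation: from nonlinear dynamics to linear state-space models. arXiv:2608.05416.
\bibitem{hak} E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. \emph{Machine Learning} 69, 2007.
\bibitem{hsz} E. Hazan, K. Singh and C. Zhang. Learning linear dynamical systems via spectral filtering. \emph{NeurIPS}, 2017.
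\bibitem{liu} X. Liu et al. Diagonal state space models are rational dictionaries: closed-form orthogonalization removes kernel-bank collapse. arXiv:2612.21828.
\bibitem{pinkus} A. Pinkus. \emph{Totally Positive Matrices}. Cambridge University Press, 2010.
\bibitem{slds} D. Shah, S. Fortgang, S. Druchyna and E. Hazan. SpectraLDS: provable distillation for linear dynamical systems. \emph{NeurIPS}, 2025. arXiv:2505.17868.
\bibitem{ss} T. S\"oderstr\"om and P. Stoica. On the stability of dynamic models obtained by least-squares identification. \emph{IEEE Trans. Automat. Control} 26, 1981.
\bibitem{whittle} P. Whittle. On the fitting of multivariate autoregressions, and the approximate canonical factorization of a spectral density matrix. \emph{Biometrika} 50, 1963.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:repair}}
\label{app:repair}

We first find a row $q$ whose deployed version vanishes at $a=1/\lambda$ and which is parallel to no row of filters. We then build a signal for which $q$ solves the normal equations.

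Put $V=\R\oplus\Psi$. For $f=c+\sum_jc_j\psi_j\in V$, write $\tilde f=c+\sum_jc_j\tilde\psi_j$, and let
\[
X=\{f\in V:\tilde f(a)=0\}.
\]
Then $\dim X=K$. Since some $\tilde\psi_j(a)\neq0$, we have $X\ne\Psi$, and so $X+\Psi=V$.

\paragraph{Step 1: A row parallel to no row of filters.}
We claim that some $q=(q_1,q_2)\in X^2$ satisfies
\begin{equation}
q_1\chi_2-q_2\chi_1\not\equiv0\qquad\text{for every nonzero }\chi\in\Psi^2.
\label{eq:nonparallel}
\end{equation}
Suppose not. The Wronskian of linearly independent analytic functions is not identically zero. So there is $x_0\in(-1,1)$ at which the Wronskians of bases of $X$ and of $\Psi$ are both nonzero. In each of the two spaces, the elements vanishing to order at least $K-1$ at $x_0$ then form a line. Let $q_1\in X$ and $\chi_0\in\Psi$ span these lines, and put $w=q_1/\chi_0$.

Take any $q_2\in X$ with $q_2(x_0)\ne0$. By assumption, $q_1\chi_2=q_2\chi_1$ for some nonzero $\chi\in\Psi^2$. Then $\chi_1$ vanishes to order at least $K-1$ at $x_0$, so $\chi_1=c\chi_0$. We have $c\ne0$, since otherwise $\chi_2=0$ as well. Hence $q_2=w\chi_2/c\in w\Psi$. Such $q_2$ span $X$, so $X=w\Psi$. The function $w$ is nonconstant because $X\ne\Psi$.

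Now let $\Psi_j=\{f:f,wf,\dots,w^jf\in\Psi\}$. For $f\in\Psi_j$ we have $w^{j+1}f\in X\subset V$, and $\Psi$ has codimension one in $V$. Thus $\dim\Psi_{j+1}\ge\dim\Psi_j-1$, and $\Psi_{K-1}$ contains some $g\ne0$. The powers of $w$ are linearly independent, so
\[
\Psi=\spn\{g,wg,\dots,w^{K-1}g\},\qquad V=\Psi+w\Psi=\spn\{g,wg,\dots,w^Kg\}.
\]
Since $1\in V\setminus\Psi$, we get $1=g\,r(w)$ for a real polynomial $r$ of degree exactly $K$. Rescaling $g$ makes $r$ monic. So $\Psi$ is a warped LDS dictionary, contrary to the hypothesis. This proves the claim.

We normalize $q$. Clearly $q\not\equiv0$. Also $q(0)\ne0$, since otherwise $\chi=q$ violates \eqref{eq:nonparallel}. Multiplying $q$ on the right by an invertible real matrix preserves \eqref{eq:nonparallel}, so we may assume $q(0)=(1,0)$. Thus $q_1=1+\psi$ with $\psi\in\Psi$, and $q_2\in\Psi$. Finally $q_2\not\equiv0$, since otherwise $\chi=(\psi_1,0)$ violates \eqref{eq:nonparallel}.

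\paragraph{Step 2: Duality.}
Let $\T_+$ be the open upper half of $\T$. For $z\in\T_+$ and nonzero $v\in\C^2$, define a linear functional on the real space $\Psi^2$ by
\[
\ell_{z,v}(\chi)=\re\big[(q(z)v)\,\overline{(\chi(z)v)}\big].
\]
Let $\chi\ne0$. By \eqref{eq:nonparallel}, the maximum principle and conjugate symmetry, $q(z)$ and $\chi(z)$ are linearly independent at some $z\in\T_+$. Choosing $v$ with $q(z)v=1$ and $\chi(z)v=-1$ gives $\ell_{z,v}(\chi)<0$.

The convex cone generated by the $\ell_{z,v}$ therefore lies in no closed half-space, so it is the whole dual of $\Psi^2$. Hence finitely many functionals $\ell_{z_i,v_i}$, $i\ge1$, have $0$ in the interior of their convex hull. This property survives small perturbations, so we may take the $z_i$ distinct. It also survives adding a functional. Since $\tilde q(0)=(1,0)$, we may add a pair at a new frequency with $\tilde q(z_i)v_i\ne0$. An interior point is a strictly positive combination of the generators, so
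\begin{equation}
\sum_{i\ge1}c_i\,\ell_{z_i,v_i}=0\qquad\text{for some weights }c_i>0.
\label{eq:balance}
\end{equation}

The nonzero filter $q_2$ is not real on all of $\T$. Choose one more frequency $z_0\in\T_+$, distinct from the others, with $q_2(z_0)\notin\R$. Put $v_0=(q_2(z_0),-q_1(z_0))^\top$. Then $q(z_0)v_0=0$, so this pair can be included in \eqref{eq:balance} with an arbitrary weight $c_0>0$.

\paragraph{Step 3: The system.}
Define
\[
y_t=\sum_{i\ge0}\sqrt{2c_i}\,\re(v_iz_i^{-t}).
\]
This is the output of a direct sum of plane rotations. The system is observable because its eigenvalues $z_i,\bar z_i$ are distinct and each $v_i$ is nonzero. For rows $f,\chi$ with real coefficients,
\[
\int f\,d\Sigma\,\chi^*=\sum_ic_i\re\big[(f(z_i)v_i)\,\overline{(\chi(z_i)v_i)}\big].
\]
The $\ell_{z_i,v_i}$ span the dual of $\Psi^2$. So every nonzero $\chi\in\Psi^2$ has some $\chi(z_i)v_i\ne0$, and the signal is nondegenerate. By \eqref{eq:balance}, $q$ satisfies \eqref{eq:normal} and is the first row of $E_\Sigma$. The first row of $\tilde E$ is therefore $\tilde q$, which vanishes at $a$. This proves part 2.

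\paragraph{Step 4: One-step error.}
The loss of the first row does not depend on $c_0$. The real-linear map $\chi\mapsto\chi(z_0)v_0$ sends $(q_2,0)$ to $q_2(z_0)^2$ and $(-\psi,-q_2)$ to $q_2(z_0)$. Since $q_2(z_0)\notin\R$, it maps $\Psi^2$ onto $\C$. So some row $q'\in(0,1)+\Psi^2$ has $q'(z_0)v_0=0$, and its loss does not depend on $c_0$ either. The optimal loss thus stays bounded as $c_0\to\infty$, while $\mathbb E\|y_t\|^2\to\infty$. Taking $c_0$ large proves part 1.

\paragraph{Step 5: The mode is excited.}
Let $\epsilon_t=(\tilde qy)_t$. This sequence is bounded and has positive mean square, because some $\tilde q(z_i)v_i\ne0$. So it is nonzero on a set of positive lower density. For a rollout started at $t$, the series $\Delta(z)=\sum_{s\ge0}\Delta_sz^s$ of true minus generated values satisfies
\[
\tilde q(z)\Delta(z)=\sum_{s\ge0}\epsilon_{t+s}z^s.
\]
If $\limsup_s\|\Delta_s\|^{1/s}<|\lambda|$, we may evaluate at $a$ and obtain $\sum_s\epsilon_{t+s}a^s=0$. If this holds for both $t$ and $t+1$, then $\epsilon_t=0$. So whenever $\epsilon_t\ne0$, one of these two rollouts diverges at rate at least $|\lambda|$. This proves part 3. \hfill$\square$

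\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:osf}}
\label{app:main}

Appending independent white-noise coordinates to a signal replaces $E_\Sigma$ by $E_\Sigma\oplus I$. Lower bounds for $d=2$ therefore hold for all $d\ge2$. Part 2 of Theorem~\ref{thm:main} then follows from Theorem~\ref{thm:repair} with $\tilde\psi_j=\psi_j$. We prove part 1.

\paragraph{Step 1: Boundary values.}
The functions $f_j=w^j/r(w)$, $0\le j\le K$, form a basis of $\R\oplus\Psi$. They are continuous on $\overline\D$ and have no common zero there. Since $f_j^K=f_0^{K-j}f_K^j$, the two functions $f_0$ and $f_K$ have no common zero. The formulas $w=f_1/f_0$ and $1/w=f_{K-1}/f_K$ therefore extend $w$ continuously to $\overline\D$.

Because $f_0$ is bounded, $w$ omits the roots of $r$. All filters in $\Psi$ vanish wherever $w=\infty$, and $w(0)=\infty$ because $f_0(0)=0$. The set $w(\T)$ is connected. It is not a single point, since $f_0$ is nonconstant, so it is infinite.

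\paragraph{Step 2: Upper bound.}
Suppose that $u^*E_\Sigma(a)=0$ with $u\neq0$ and $a\in\D$. Then $\omega=w(a)$ is finite, since otherwise $E_\Sigma(a)=I$. The entries of $q=u^*E_\Sigma$ have the form $p(w)/r(w)$ with $\deg p\le K$ and $p(\omega)=0$. Hence $q=(w-\omega)\chi$ for a nonzero $\chi\in\Psi_\C^d$. The normal equations give
\[
\int_{\{w\ne\infty\}}(w-\omega)\,\chi\,d\Sigma\,\chi^*=0.
\]
The measure $\chi\,d\Sigma\,\chi^*$ is positive, nonzero and carried by $\{w\ne\infty\}$. So $\omega$ is a mean of finite values of $w$ on $\T$, and lies in $\mathcal H_w$.

\paragraph{Step 3: A complex scalar problem.}
Conversely, let $a\in\D$ satisfy $\omega=w(a)=\sum_j\theta_jw(\zeta_j)$, a finite convex combination with $\theta_j>0$ and $\zeta_j\in\T$. Choose $z_1,\dots,z_{K-1}\in\T$ at which $w$ takes distinct finite values, different from every $w(\zeta_j)$. Put
\[
\chi=\frac{\prod_i(w-w(z_i))}{r(w)},\qquad q=(w-\omega)\chi,\qquad
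\nu_s=\sum_j\frac{\theta_j}{|\chi(\zeta_j)|^2}\,\delta_{\zeta_j}+s\sum_i\delta_{z_i}.
\]
Then $q\in1+\Psi_\C$ and $q(a)=0$. The elements of $\Psi_\C$ that vanish at every $z_i$ are the multiples of $\chi$. In particular, the $L^2(\nu_s)$ seminorm is a norm on $\Psi_\C$ for $s>0$. Moreover
\[
\int q\bar\chi\,d\nu_0=\sum_j\theta_j(w(\zeta_j)-\omega)=0.
\]
So $q$ is the unique minimizer of the $L^2(\nu_0)$ norm among the elements of $1+\Psi_\C$ that vanish at every $z_i$.

Let $q_s$ minimize the $L^2(\nu_s)$ norm over $1+\Psi_\C$. Then $\int|q_s|^2d\nu_s\le\int|q|^2d\nu_0$. Hence the $q_s$ are bounded for $s\ge1$. Every limit point as $s\to\infty$ vanishes at the $z_i$ and has $L^2(\nu_0)$ norm at most that of $q$. So $q_s\to q$, and by Hurwitz's theorem $q_s$ has a zero $a_s$ tending to $a$.

\paragraph{Step 4: Two real outputs.}
Let $u=(1,\sqrt{-1})^\top/\sqrt2$, so that $u,\bar u$ is an orthonormal basis of $\C^2$. Let $\nu_s^\#$ be the image of $\nu_s$ under conjugation, and let $q_s^\#(z)=\overline{q_s(\bar z)}$. Set
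\[
\Sigma=\nu_s\,uu^*+\nu_s^\#\,\bar u\bar u^*,\qquad E=q_s\,uu^*+q_s^\#\,\bar u\bar u^*.
\]
This is the spectral measure of a signal in $\R^2$. It is nondegenerate, because $\chi'u$ is a nonzero element of $\Psi_\C$ for every nonzero $\chi'\in\Psi^2$. The matrix $E$ lies in $I+\Psi^{2\times2}$, and it satisfies \eqref{eq:normal} by the optimality of $q_s$. Thus $E=E_\Sigma$ and $\det E(a_s)=0$. Letting $s\to\infty$ gives $\rho_2(\Psi)\ge1/|a|$. \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:osf}.}
If a warped LDS dictionary consists of rational functions, then $w=f_1/f_0$ is rational.

For part 1, suppose that such a dictionary contains $z$. Then $z=p(w)/r(w)$, so $w$ has degree one. Its pole is at $0$, so $w=c/z+c'$ with $c,c'$ real. An affine change of variable in \eqref{eq:warp} lets us take $w=1/z$. Since $w$ omits the roots of $r$ on $\overline\D$, these roots lie in $\D$. So the dictionary is an LDS dictionary, and Theorem~\ref{thm:main} gives the claim.

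For part 2, suppose that $\OSF$ is a warped LDS dictionary. Then $f_0=1/r(w)$ is a polynomial in $z$, so its only pole is at infinity. The rational function $w$ takes every value, so every root of $r$ equals $w(\infty)$. Hence $\OSF=\spn\{\psi,\dots,\psi^K\}$, where $\psi=1/(w-w(\infty))$ is a polynomial. Every nonzero element then has degree $j\deg\psi$ for some $j\le K$.

By the Perron--Frobenius theorem, $\phi_1^+$ has no zero entry. So the two filters $\phi_1^+\pm\phi_1^-$ have degrees $L$ and $L-1$, in some order. This forces $\deg\psi=1$ and $K\ge L$, whereas $K\le n+k<L$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:online}}
\label{app:online}

Write $N=N^{(t)}$. Since $\xi_1=0$,
\begin{align*}
G_{t+1}&=\gamma(A\Gamma A^\top+BB^\top)+\sum_{s\le t}(A\xi_s+By_s)(A\xi_s+By_s)^\top\\
&=(A+BN)G_t(A+BN)^\top+B\Big(\gamma I+\sum_{s\le t}y_sy_s^\top-NG_tN^\top\Big)B^\top.
\end{align*}
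The last bracket is a Schur complement of a positive semidefinite matrix. Therefore
$(A+BN)G_t(A+BN)^\top\preceq G_t+\xi_{t+1}\xi_{t+1}^\top$. Conjugating by $G_t^{-1/2}$ gives
\[
\rho_t^2\le1+\xi_{t+1}^\top G_t^{-1}\xi_{t+1}=\frac{\det G_{t+1}}{\det G_t}.
\]
The product over $t$ telescopes, and $G_1=\gamma\Gamma$. Finally, $\xi_s=\sum_{j<s}A^{s-1-j}By_j$ and $\Gamma=\sum_{j\ge0}A^jBB^\top(A^\top)^j$. By Cauchy--Schwarz, $\xi_s\xi_s^\top\preceq(s-1)R^2\Gamma$. Hence $G_{T+1}\preceq(\gamma+T^2R^2)\Gamma$. The state has dimension $(n+h)d$, so the bound follows. \hfill$\square$

\section{Proof of Proposition~\ref{prop:scalar}}
\label{app:scalar}

Suppose the statement fails. Then there are dictionaries $\Psi^{(i)}$ whose bases converge to $z,\dots,z^K$, and nondegenerate scalar signals $\Sigma_i$ whose error filters vanish at points $a_i\in\D$. Let $q_i$ be the $i$th error filter, scaled to have unit coefficient norm. Along a subsequence, $a_i$ converges and $q_i\to q\ne0$ with $\deg q\le K$. By continuity of roots,
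\[
q_i=(z-a_i)\,p_i\,u_i.
\]
Here $p_i$ is monic of degree $\deg q-1$ and converges to some $p$, and the polynomial $u_i$ converges to a nonzero constant.

Use the bases to identify $\C\oplus\Psi^{(i)}_\C$ with the polynomials of degree at most $K$. The maps that take the remainder modulo $zp_i$ converge to the map that takes the remainder modulo $zp$. The limit map is onto and has $zp$ in its kernel. So there are $\chi_i=zp_i\hat u_i\in\C\oplus\Psi_\C^{(i)}$ with $\hat u_i\to1$. They vanish at $0$, and hence lie in $\Psi^{(i)}_\C$.

The functions $v_i=u_i/\hat u_i$ converge to a nonzero constant uniformly on $|z|\le2$. So for large $i$ we have $|v_i(z)/v_i(a_i)-1|\le|z-a_i|/2$ on $\T$. Also $\re(1-a_i/z)>|z-a_i|^2/2$ on $\T$, because $|a_i|<1$. Therefore
\[
\re\Big[\Big(1-\frac{a_i}z\Big)\frac{v_i(z)}{v_i(a_i)}\Big]>0\qquad(z\in\T).
\]
Since $q_i=(1-a_i/z)v_i\chi_i$, integrating against $|\chi_i|^2d\Sigma_i$ gives $\int q_i\bar\chi_i\,d\Sigma_i\ne0$. This contradicts \eqref{eq:normal}. \hfill$\square$

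\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

The proof uses two properties of the dictionary. It nearly contains every geometric response, and none of its elements concentrates near lag $L$.

Put $m=k/2$, and let $Y\subset\R^L$ be the span of $\phi^+_1,\dots,\phi_m^+$. Let $P$ be the orthogonal projection of $\R^L$ onto $\OSF$, and let $K\le L^{1/10}$ be its rank. Asymptotic notation refers to $L\to\infty$ and is uniform in $k$, $n$ and $\eta$. We use two published facts about the Hilbert matrix $Z_L$.
\begin{itemize}
\item Its eigenvalues satisfy $\sigma_{j+1}\le C_1\exp(-c_1j/\log L)$ for absolute constants $c_1,C_1>0$. This is the bound of \cite{bt} for positive definite Hankel matrices, together with $\sigma_1\le\pi$.
\item It is strictly totally positive. By the Gantmacher--Krein theorem, every nonzero combination of its top $m$ eigenvectors has at most $m-1$ sign changes \cite[Chapters 4 and 5]{pinkus}.
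\end{itemize}

\paragraph{Step 1: Geometric responses.}
Let $v\perp Y$ be a unit vector. The polynomial $\langle v,\mu_L(\alpha)\rangle$ has degree less than $L$ and $L^2[0,1]$ norm at most $\sqrt{\sigma_{m+1}}$. Expanding in Legendre polynomials bounds it on $[0,1]$ by $\delta:=L\sqrt{\sigma_{m+1}}$. Put $v_a=(a,a^2,\dots,a^L)$. For $C_0$ large and $c_0$ small we obtain
\begin{equation}
\|v_a-Pv_a\|\le\delta\le L^{-4}\exp(-c_0k/\log L)\qquad(0\le a\le1).
\label{eq:approx}
\end{equation}

\paragraph{Step 2: No concentration near lag $L$.}
We show that, for large $L$,
\begin{equation}
|g_t|\le L^{-1/3}\|g\|\qquad\text{for all }g\in\OSF\text{ and }t\ge3L/4.
\label{eq:lev}
\end{equation}
On the lags greater than $n$ that have the parity of $t$, the vector $g$ agrees with some $f\in Y$. We may assume $f\ne0$. Write $f=Z_Lf'$ with $f'\in Y$. Then
\[
f_s=\int_0^1\alpha^{s-1}H(\alpha)\,d\alpha,\qquad H(\alpha)=\langle f',\mu_L(\alpha)\rangle.
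\]
By Descartes' rule of signs, $H$ changes sign in $(0,1)$ at points $\tau_1,\dots,\tau_j$ with $j\le m-1$.

Let $J=\lfloor L/(4m)\rfloor$ and $\beta=1-(\log L)/J$, so that $\beta^J\le1/L$ and $1-\beta\le8m(\log L)/L$. Define
\[
p(x)=1-\frac{1-\beta}{1-\beta^J}\sum_{i=1}^J\beta^{i-1}x^i
=\frac{1-x}{1-\beta x}-\frac{(1-\beta)x}{1-\beta x}\cdot\frac{\beta^J(1-x^J)}{1-\beta^J}.
\]
The first expression shows that $p$ is positive on $[0,1)$ and negative on $(1,\infty)$. It also shows that the coefficient norm satisfies $\|p-1\|^2\le2(1-\beta)$. The second gives
\[
|p|\le\frac2{1+\beta}+\frac2{L-1}\le2^{1/m}\qquad\text{on }\overline\D.
\]
Put
\[
A_1(x)=\prod_{i\le j}p(\tau_i^2x^2),\qquad A_2(x)=A_1(x)\,p(x^2).
\]
These are even polynomials of degree at most $L/2$ with constant term $1$. Telescoping the products gives
\[
\|A_i-1\|\le2m\|p-1\|\le8\sqrt{m^3(\log L)/L}\le L^{-1/3}.
\]

On $(0,1)$, the function $A_1(1/\alpha)H(\alpha)$ does not change sign, and $A_2(1/\alpha)H(\alpha)$ has the opposite sign. Writing $A_{i,s}$ for the coefficients of $A_i$, the two numbers
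\[
f_t+\sum_{s\ge1}A_{i,s}f_{t-s}=\int_0^1\alpha^{t-1}A_i(1/\alpha)H(\alpha)\,d\alpha\qquad(i=1,2)
\]
therefore have a nonpositive product. So $-f_t$ lies between the two sums. Only even $s\le L/2$ occur, and for these $f_{t-s}=g_{t-s}$. Cauchy--Schwarz now gives \eqref{eq:lev}.

\paragraph{Step 3: Almost white noise.}
Let $M=\lfloor\sqrt L\rfloor$, and take the Gaussian process with spectral density
\[
S(e^{i\theta})=1+\frac\eta2\sin((L+1)\theta)\sum_{j=1}^M\frac{\sin j\theta}j
\]
with respect to $d\theta/2\pi$. The partial sums of $\sum_j\sin(j\theta)/j$ are bounded by $2$ in absolute value, so $|S-1|\le\eta$. Let $\mathbf r\in\R^L$ list the autocovariances at lags $1,\dots,L$. Its only nonzero entries are $\mathbf r_{L+1-j}=\eta/(8j)$ for $1\le j\le M$. Hence
\[
\frac{\eta\log L}{16}\le\|\mathbf r\|_1\le\log L.
\]
The covariance of $L$ consecutive observations is $I+\mathbf R$, where $\|\mathbf R\|\le\eta$. Only the first $M$ and the last $M$ columns of $\mathbf R$ can be nonzero. Thus $\|\mathbf Rv_a\|\le\sqrt{2M}$ for $0\le a\le1$.

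Write $E_\Sigma=1-g$. The normal equations read $g=P(\mathbf r-\mathbf Rg)$. By \eqref{eq:lev},
\[
\|g\|\le2\|P\mathbf r\|\le2L^{-1/3}\log L.
\]
Using \eqref{eq:approx}, we get for $0\le a\le1$
\[
g(a)=\langle\mathbf r-\mathbf Rg,Pv_a\rangle
\ge a^L\|\mathbf r\|_1-\sqrt{2M}\,\|g\|-o(1)
\ge a^L\,\frac{\eta\log L}{16}-o(1).
\]
Part 1 is trivial if $\eta\log L\le20$. Otherwise choose $a$ with $a^L=20/(\eta\log L)$. Then $g(a)>1$ for large $L$, while $g(0)=0$. So $E_\Sigma$ has a zero in $(0,a)$, which proves part 1.

\paragraph{Step 4: An almost periodic signal.}
Let $\Omega$ be the set of $L$th roots of unity. For $f\in\R^L$,
\begin{equation}
\frac1L\sum_{z\in\Omega}|f(z)|^2=\|f\|^2,\qquad\frac1L\sum_{z\in\Omega}f(z)=f_L.
\label{eq:parseval}
\end{equation}
At least $L/7$ points of $\Omega$ have argument in $[\pi/3,2\pi/3]$. Summing the first identity over an orthonormal basis of $\OSF$ shows that one of them, $\zeta=e^{i\theta}$, satisfies $|f(\zeta)|\le\sqrt{7K}\,\|f\|$ for all $f\in\OSF$.

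Put $\varepsilon=L^2\delta\le L^{-2}$ and $\zeta'=\zeta e^{i\varepsilon/L}$. Let $\Sigma$ place mass $1/L$ at each point of
\[
\big(\Omega\setminus\{1,\zeta,\bar\zeta\}\big)\cup\{\zeta',\bar\zeta'\}.
\]
This measure is symmetric and finitely supported, so it comes from an orthogonal linear system. For all $f\in\R^L$ we have $|f(\zeta')-f(\zeta)|\le\varepsilon\sqrt L\,\|f\|$, and hence $\|f\|_\Sigma\le2\|f\|$. Let $W=\{f\in\OSF:f(1)=0\}$. By \eqref{eq:parseval} and \eqref{eq:lev},
\begin{equation}
\|f\|_\Sigma=(1+o(1))\|f\|,\qquad|\langle1,f\rangle_\Sigma|\le2L^{-1/3}\|f\|\qquad(f\in W).
\label{eq:W}
\end{equation}

The filter $v_1(z)=z(1-z^L)/(1-z)$ vanishes on the support of $\Sigma$, except at $\zeta'$ and $\bar\zeta'$. There
\[
v_1(\zeta')=(1-e^{i\varepsilon})\frac{\zeta'}{1-\zeta'}=\frac\varepsilon2\Big(\cot\frac\theta2+i\Big)+O(\varepsilon^2).
\]
Both the real part and the modulus of this number lie in $[\varepsilon/4,2\varepsilon]$. Put $\psi=Pv_1$. By \eqref{eq:approx}, $\|\psi-v_1\|_\Sigma\le2\varepsilon/L^2$. It follows that
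\begin{equation}
\langle1,\psi\rangle_\Sigma\ge\frac\varepsilon{3L},\qquad
\|\psi\|_\Sigma^2=\Theta\Big(\frac{\varepsilon^2}L\Big),\qquad
|\langle f,\psi\rangle_\Sigma|=O\Big(\frac{\sqrt K\varepsilon}L\Big)\|f\|\quad(f\in W).
\label{eq:psi}
\end{equation}
Since $\psi(1)=\|Pv_1\|^2>0$, we have $\OSF=\R\psi\oplus W$. The cosine of the angle between the two summands in $L^2(\Sigma)$ is $O(\sqrt{K/L})=o(1)$. In particular, the signal is nondegenerate.

\paragraph{Step 5: Solving the normal equations.}
Write $E_\Sigma=1-g$, where $g=c\psi+f$ and $f\in W$. Since $g$ is the projection of $1$ in $L^2(\Sigma)$, we have $\|g\|_\Sigma\le1$. The angle bound then gives $|c|=O(\sqrt L/\varepsilon)$. The normal equation for $f$ is
\[
\|f\|_\Sigma^2=\langle1,f\rangle_\Sigma-c\langle\psi,f\rangle_\Sigma.
\]
With \eqref{eq:W} and \eqref{eq:psi}, it gives $\|f\|=O(L^{-1/3}+\sqrt{K/L})=O(L^{-1/3})$. Thus $\sqrt K\|f\|=o(1)$, and the normal equation for $\psi$ gives
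\[
c\,\|\psi\|_\Sigma^2=\langle1,\psi\rangle_\Sigma-\langle f,\psi\rangle_\Sigma\ge\frac\varepsilon{4L}.
\]
So $c>0$ and $1/c=O(\varepsilon)$.

For $0<a\le1/2$ we have $\|v_a\|\le2a$. Hence $\psi(a)\ge a-2a\delta\ge a/2$ and $|f(a)|\le a$, so that $g(a)\ge a(c/2-1)$. At $a=4/c$ this exceeds $1$. Therefore $E_\Sigma$ has a zero in $(0,4/c)$, and $\rho(E_\Sigma)\ge c/4$. By \eqref{eq:approx}, $1/\varepsilon\ge L^2\exp(c_0k/\log L)$, which proves part 2 for large $L$. \hfill$\square$

\end{document}
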